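# Nearest Neighbors for Matrix Completion at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a matrix following a Hölder non-linear factor model can be completed at every noise level, including zero. The minimax mean squared error is found, up to logarithms, for all smoothness levels, latent dimensions and aspect ratios, down to polylogarithmically many observations per row and column. At low noise it is polynomially smaller than the known guarantees. The main tool is a nearest neighbor method, PoolNN, with an entrywise oracle inequality that holds for every matrix, even when typical pairs of rows share no observed column. The general estimators take exponential time. We also give polynomial-time methods that are optimal in two regimes.

## 1 Introduction

Cleaner data ought to buy better predictions. A single movie rating is noisy, but a state-level economic aggregate is much less so, and a table of simulation outputs may carry no noise at all. In each case missing entries are commonly filled by borrowing from similar rows, and the right amount of borrowing depends on the noise.

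Sadhukhan, Paul and Dwivedi [SPD25] built their adaptively weighted nearest neighbors (AWNN) on this principle. Its weights concentrate as the noise level $\sigma$ falls. At $\sigma=0$ it copies the closest row, which they suggest is the best one can do. With missing entries, however, their bound for an $n\times m$ matrix stays above order $m^{-1/2}$ however small $\sigma$ is. Other guarantees for the non-linear factor model also stall, because they treat missingness as noise of constant size.

The table shows how much is lost. It lists mean squared errors (MSE), up to logarithms, for an $n\times n$ matrix with smoothness $\lambda$, both latent dimensions equal to $d$, sampling rate $p\le 1/2$ and no noise.

| Method | MSE guarantee at $\sigma=0$ |
|---|---|
| Nearest neighbors, $\lambda\le1$ [SPD24, SPD25] | never below $n^{-1/2}$ |
| Singular value thresholding [Xu18] | $(np)^{-2\lambda/(2\lambda+d)}$ |
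| Block least squares, $\lambda\le 1$ [GLMZ16] | $(n^2p)^{-\lambda/(\lambda+d)}+(np)^{-1}$ |
| **Minimax rate, all $\lambda>0$ (Theorem 2)** | $(n^2p)^{-\lambda/d}+(np)^{-1-2\lambda/d}$ |

**Our Contributions**

- **(C1)** For an arbitrary matrix, PoolNN estimates entry $(i,j)$ with error of order at most the sup-norm distance from row $i$ to its $k$-th nearest row plus the same distance for column $j$, where $k\asymp\log(n+m)/p$. A higher-order version attains the exact noiseless entrywise minimax rate at every smoothness (Theorem 1, Corollary 1).
- **(C2)** We find the minimax MSE at every noise level. One estimator attains it up to logarithms without knowing the noise level, the smoothness or the latent dimensions (Theorem 2).
- **(C3)** We give two polynomial-time methods. The first is entrywise optimal for noiseless data at constant $p$. The second is MSE-optimal up to logarithms, at every noise level and under sparse sampling, for square matrices in the model of [SPD25] (Theorem 3).

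**Related Work** At constant noise, minimax rates for block and Hölder models are due to [GLZ15, GLMZ16]. Rates that track the noise level are known for regression with observed covariates [DNP+25]. Nearest neighbor analyses usually need overlapping rows, that is, $p\gg m^{-1/2}$ [LSSY19]. This was relaxed for finite-rank kernels in [BCLS17].

We borrow several ideas. Signed combinations of donor rows appear in [ADSS23] and local low-rank fits in [EBN12]. Our flat subspaces are a sup-norm version of the regular subspaces of [KLL+23]. Selecting from a short list with a little trusted data follows [CSV17]. Sign-pattern counting and max-norm bounds for collaborative prediction come from [SAJ04, SS05]. Algorithm 3 decodes scale by scale, as in phase estimation [Kit95].

**Organization** Section 2 gives the model and the key proposition. Section 3 presents the algorithms and their guarantees. All proofs are in the appendix.

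## 2 Problem set-up and Motivation

Let $Z=\Theta+\epsilon\in\mathbb R^{n\times m}$, with ground truth $\Theta=(\theta_{i,j})$ and rows $Z_1,\dots,Z_n$. We observe $X_{i,j}=Z_{i,j}$ on $\Omega=\{(i,j):A_{i,j}=1\}$. Put $N=n+m$, $\mu=\min(n,m)$ and $\mathrm{MSE}=\|\widehat\Theta-\Theta\|_F^2/(nm)$. For a matrix $g$, $\|g\|_\infty$ is its largest absolute entry, and $\|g\|_S^2=\sum_{e\in S}g_e^2$ for a set $S$ of entries.

**Assumption 1 (Sampling).** Given $Z$ and any latent factors, the $A_{i,j}$ are independent, with success probabilities in $[p,\gamma p]$. The lower bound $p$ is known.

The case $\gamma=1$ is missingness completely at random (MCAR). For $\gamma>1$ the probabilities are unknown and may depend on the matrix.

Let $\mathcal H(\lambda,L)$ consist of the functions on the unit cube whose partial derivatives of orders $0,\dots,\lceil\lambda\rceil-1$ are bounded by $L$, those of top order being Hölder in $\|\cdot\|_\infty$ with exponent $\lambda-\lceil\lambda\rceil+1$ and constant $L$.

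**Assumption 2 (Non-linear factor model).** $\theta_{i,j}=f(u_i,v_j)$ with $f\in\mathcal H(\lambda,L)$, where the unobserved $u_i\in[0,1]^{d_1}$ and $v_j\in[0,1]^{d_2}$ are independent and uniform.

**Assumption 3 (Sub-Gaussian noise).** The $\epsilon_{i,j}$ are independent of each other, of $A$ and of the latent factors. For some $\sigma\in[0,1]$, they satisfy $\mathbb Ee^{s\epsilon_{i,j}}\le e^{s^2\sigma^2/2}$ for all $s$.

Constants $c,C$ may depend on $\lambda,L,d_1,d_2,\gamma$, and $x\lessapprox y$ means $x\le C(\log N)^Cy$.

### 2.1 Background and early insights

A row observed at rate $p$ can hide about $1/p$ wrong coordinates. Squared loss charges these at full size, which creates a floor of $1/(mp)$. We instead use the *trimmed maximum*
$$|x|_s=\min\{t\ge0:\#\{j:|x_j|>t\}\le s\},$$
which ignores the $s$ largest coordinates and satisfies $|x+y|_{s+s'}\le|x|_s+|y|_{s'}$.

Suppose two rows are close outside $s$ columns, and column $j$ has more than $s$ near copies. Then the rows are close in one of those copies, and hence in column $j$ itself. So neighboring columns repair the errors that sampling cannot detect. The next definition extends near copies to higher order.

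**Definition 1.** A subspace $V\subset\mathbb R^R$ is *$(J,\alpha)$-flat* if $\dim V\le J$ and $\|x\|_\infty\le J|x|_{\alpha|R|}$ for all $x\in V$.

The second condition says that more than $\alpha|R|$ coordinates of $x$ have modulus at least $\|x\|_\infty/J$. Constant vectors form a flat subspace. So do low-degree polynomials evaluated at well-spread points.

Fix an integer $J\ge1$ and a sufficiently large universal constant $C_0$, and set
$$b=\frac{C_0J^3\log N}{p},\qquad k=128J^3b .$$

A *tiling* partitions the rows into groups and the columns into groups. Each group carries a subspace of dimension at most $J$, equal to $\mathbb R$ for a singleton. A block $B=R\times R'$ carries the tensor product $V_B$ of its two subspaces, and is *active* if $|B|\ge b$. We require $V_B$ to be $(J^2,1/4)$-flat on every active block. The *cost* of a tiling is the number of rows and columns in non-singleton groups.

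**Proposition 1.** Fix any matrix $Z$. Under Assumption 1, the following holds with probability at least $1-N^{-J}/3$. For every tiling of cost $s$, every $t\ge0$, and every matrix $G$ with $G_B\in V_B$ on all active blocks,
$$\#\{e:|Z_e-G_e|>3J^2t\}\le\frac2p\,\#\{e\in\Omega:|Z_e-G_e|>t\}+\frac{sb}8,$$
where both counts run over entries of active blocks.

The bound does not charge for the number of blocks, although each block has its own free parameters. This is what allows errors far below $1/(mp)$. See S.1 for the proof.

## 3 Algorithm and Theoretical guarantees

Call a weight vector *admissible* if it has at most $J$ nonzero entries and $\ell_1$ norm at most $J$. Ties are broken by fixed rules.

> **Algorithm 1: PoolNN**
>
> 1. **Pool.** For each $R\subset[n]$ with $|R|\ge b$, use only the rows in $R$ to fit a matrix $G^R\in\mathbb R^{R\times m}$ whose columns lie in a common $(J,1/4)$-flat subspace. Minimize, to within $e^{-N}$, its largest error $t_R$ on the observed entries.
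> 2. **Prune.** For each $i$, start an empty list $\mathcal L_i$ and visit the sets $R\not\ni i$ in increasing order of $t_R$. Call $a\in R$ *covered* if $|G^R_a-y|_{2b}\le6J^2t_R$ for some $y\in\mathcal L_i$. If more than $|R|/8$ rows are uncovered, append all rows of $G^R$ to $\mathcal L_i$.
> 3. **Fill.** Among admissible combinations $y$ of vectors in $\mathcal L_i$, minimize $\big|(X_{i,j}-y(j))_{j:A_{i,j}=1}\big|_{7J^2pb}$. Call the minimizer $y_i$ and the minimum $t_i$.
> 4. **Match.** For each $(i,j)$, among admissible $w$ supported on the rows observed in column $j$, minimize
> $$\Delta(w)=\Big|y_i-\sum_aw_ay_a\Big|_{k/4}+\sum_a|w_a|t_a .$$
> With the minimizer $\widehat w$, return $\widetilde\theta_{i,j}=\sum_a\widehat w_aX_{a,j}$.

The output is a weighted nearest neighbor estimate. The first three steps serve only to compare rows that may have no observed column in common.

### 3.1 Entrywise error

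A *row pool with error $\rho$* is a set $R$ of rows together with a $(J,1/2)$-flat subspace $V\subset\mathbb R^R$ such that every column of $Z$, restricted to $R$, is within $\rho$ of $V$ in sup norm. Let $r_i(k)$ be the least error of a row pool that contains $i$ and has at least $k$ rows. The minimum exists by compactness, and we set it to $\infty$ if $k>n$. Define $c_j(k)$ in the same way for columns.

Taking $V$ to be the constant vectors shows that $r_i(k)$ is at most the sup-norm distance from $Z_i$ to its $\lceil k\rceil$-th nearest row.

**Theorem 1.** Let $Z$ be any matrix, and let Assumption 1 hold with $\gamma\le J$. With probability at least $1-N^{-J}$, PoolNN satisfies
$$|\widetilde\theta_{i,j}-Z_{i,j}|\le50J^5\big\{r_i(k)+c_j(k)+e^{-N}\big\}\qquad\text{for all }(i,j).$$

The proof is in S.2. The bound is local: rows and columns outside the two pools may be arbitrary. The scale $k$ is natural, because even an oracle that knows all distances must search about $1/p$ rows to find one observed in column $j$.

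**Corollary 1.** Let Assumptions 1 and 2 hold, let $J$ be a sufficiently large constant, and let $\mu\ge2k$. With no condition on the noise, with probability at least $1-1/N$,
$$\|\widetilde\Theta-\Theta\|_\infty\le C\Big\{\Big(\frac{\log N}{np}\Big)^{\lambda/d_1}+\Big(\frac{\log N}{mp}\Big)^{\lambda/d_2}+\|\epsilon\|_\infty\Big\}.$$
Conversely, suppose $\epsilon=0$, sampling is MCAR with $p\le1/2$, and $\log n\asymp\log m$. For large $N$ there is an $f\in\mathcal H(\lambda,L)$ on which every estimator has error of at least this order with probability at least $1/3$.

See S.3 for the proof. The nearest row typically lies at latent distance $n^{-1/d_1}$, so copying it cannot exploit smoothness beyond $\lambda=1$. PoolNN exploits every order of smoothness.

### 3.2 Mean squared error

The usual regression rate for $\nu$ samples in dimension $d$ at noise level $\sigma$ is
$$\psi(\nu,d)=\nu^{-2\lambda/d}+(\sigma^2/\nu)^{2\lambda/(2\lambda+d)}.$$
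Define
$$\mathcal R_\sigma=\min\big\{\psi(nmp,d_1+d_2),\ \psi(np,d_1),\ \psi(mp,d_2)\big\}+\frac{\sigma^2+(mp)^{-2\lambda/d_2}}{mp}+\frac{\sigma^2+(np)^{-2\lambda/d_1}}{np}.$$

To attain this rate we use PoolNN as an anchor for least squares. Call $n'$ points in $[0,1]^d$ *regular* if every dyadic cube of side $h$ with $n'h^d\ge J\log N$ has two properties:

- it contains at least $n'h^d/2$ of the points;
- the polynomials of degree less than $\lambda$, evaluated at those points, form a $(J,1/2)$-flat subspace.

Let $\mathcal M$ be the set of matrices $(f(u_i,v_j))$ with $f\in\mathcal H(\lambda,L)$ and regular $(u_i)$ and $(v_j)$. For $\pi=(\lambda,L,d_1,d_2,\eta)$, fix a maximal $\eta$-separated subset $\mathcal N_\pi$ of $\mathcal M$ in sup norm.

> **Algorithm 2: Anchored least squares**
>
> Set $J=\lceil\log N\rceil$. Split $[n]\times[m]$ into two folds by fair coins. For each fold $\Lambda$:
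>
> 1. Run PoolNN on $\Omega\setminus\Lambda$, with $p/2$ in place of $p$, to get $\widetilde\Theta$. Put
> $$\mathrm{Crit}_S(G)=\|X-G\|_S^2+\mu\|G-\widetilde\Theta\|_\infty^2 .$$
> 2. Let $\pi$ range over $J\lambda\in[J^2]$, $L,d_1,d_2\in[J]$ and $\eta\in\{1,2^{-1},\dots,2^{-N}\}$. For each nonempty $\mathcal N_\pi$, let $G_\pi$ minimize $\mathrm{Crit}_{\Omega\setminus\Lambda}$ over $\mathcal N_\pi$.
> 3. On the entries of $\Lambda$, return the $G_\pi$ with the least $\mathrm{Crit}_{\Omega\cap\Lambda}$.

**Theorem 2.** Fix $\lambda,L>0$ and $d_1,d_2,\gamma\ge1$. Let $N$ be large, $\mu p\ge\log^8N$ and $\sigma\in[0,1]$.

(a) Under Assumptions 1–3, Algorithm 2 satisfies $\mathbb E\,\mathrm{MSE}\lessapprox\mathcal R_\sigma$.

(b) Under Assumption 2, MCAR sampling with $p\le1/2$ and Gaussian noise of variance $\sigma^2$, every estimator satisfies $\sup_f\mathbb E\,\mathrm{MSE}\ge c\,\mathcal R_\sigma$.

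The two parts are proved in S.4 and S.5.

**Remark 1.** The first term of $\mathcal R_\sigma$ is unavoidable even when the latent factors are revealed. The other two are the price of hiding them. Each row pays a parametric rate whose effective variance is $\sigma^2$ plus the squared interpolation error from $mp$ points, and similarly for columns. For $n=m$, $d_1=d_2=d$ and $\sigma=0$, the first term dominates exactly when $np\gtrsim n^{\lambda/(\lambda+d)}$.

**Remark 2.** Under MCAR the rows are exchangeable. After a random relabeling of the rows, Theorem 2 therefore also gives the minimax rate for the expected error of any fixed row, which is the loss used in [SPD25].

### 3.3 Polynomial-time methods

When $p$ is constant, pooling is unnecessary. For each $(i,j)$, the *direct* method chooses a set $Q$ of at most $J$ rows observed in column $j$, and an admissible $w$ supported on $Q$. It minimizes the largest value of $|X_{i,j'}-\sum_aw_aX_{a,j'}|$ over the columns $j'$ observed in all of $Q\cup\{i\}$, and returns $\sum_aw_aX_{a,j}$. This takes $O(n^J)$ linear programs per entry.

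For sparse sampling and $\lambda\le1$, we use the fact that periodic functions of the entries are again approximately of low rank. The *max-norm* $\min_{U=PQ^\top}\max_{i,j}\|P_i\|_2\|Q_j\|_2$ of a matrix $U$ can be minimized by semidefinite programming.

> **Algorithm 3: Phase decoding** (inputs $p,\sigma,L$)
>
> 1. Put $q=1-\sqrt{1-p}$. Assign each observed entry to $\Omega_1$ only, $\Omega_2$ only, or both, with probabilities $q(1-q)/p$, $q(1-q)/p$ and $q^2/p$. Set $t_0=\sigma\log N+1/N$ and $M=0$.
> 2. Visit the scales $t\in\{t_0,2t_0,4t_0,\dots\}$ downward, starting from the first that is at least $2L$. At each scale, find $U,V$ of least max-norm that are within $1/20$ of $\cos(X/t)$ and $\sin(X/t)$ on $\Omega_1$. Move each $M_e$ to the nearest point of $t\{\arg(U_e+\mathrm iV_e)+2\pi\mathbb Z\}$.
> 3. Let $Y_e=M_e+q^{-1}\mathbb I[e\in\Omega_2]\,\mathrm{clip}_{[-t_0,t_0]}(X_e-M_e)$. Soft-threshold the singular values of $Y$ at $\vartheta=t_0\sqrt{N/p}\,\log N$, and clip the entries to $[-L,L]$.

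**Theorem 3.** (a) For any $Z$, under Assumption 1, with probability at least $1-N^{-J}$ the direct method estimates every $Z_{i,j}$ within $4J^2\{r_i(k)+c_j(k/p^J)\}$. For constant $p$ and $\mu\ge 2k/p^J$, it attains the rate of Corollary 1.

(b) Let $\theta_{i,j}=f_j(u_i)$ with arbitrary $f_j\in\mathcal H(\lambda,L)$, $\lambda\le1$, and independent uniform $u_i\in[0,1]^{d_1}$. Assume MCAR sampling and Assumption 3, with $N$ large and $\mu p\ge\log^8N$. Then Algorithm 3 satisfies
$$\mathbb E\,\mathrm{MSE}\lessapprox\psi(\mu p,d_1)+\frac1{\mu p}.$$
For Gaussian noise of variance $\sigma^2$ and $p\le1/2$, the minimax risk in this model is at least $c\{\psi(np,d_1)+1/(mp)\}$. The bounds match up to logarithms when $n\asymp m$.

Part (b) places no condition on the column factors, as in [SPD25]. The proof is in S.6. We do not know whether $\mathcal R_\sigma$ can be attained in polynomial time in general.

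# Appendix to "Nearest Neighbors for Matrix Completion at Every Noise Level"

## S.1 Proof of Proposition 1

We use two standard facts about signs in $\{-,0,+\}$.

**Result 1.** (i) Any $M$ real polynomials of degree at most $D$ in $v$ variables have at most $(50DM)^v$ sign patterns [Mat02, §6.2]. (ii) For a real matrix $\Phi$, the signs of its square minors determine the set of sign vectors of $\{\Phi\beta\}_\beta$ [BLS+99, Ch. 3].

For a fixed set $S$ of entries, Assumption 1 gives
$$\mathbb E\,e^{p|S|/2-|S\cap\Omega|}\le e^{-p|S|/8},\qquad\mathbb E\,e^{|S\cap\Omega|-2\gamma p|S|}\le1.\tag{1}$$

*Counting.* Given a tiling and $t$, define for each active block
$$S(x)=\{e\in B:|Z_e-x_e|>t\},\qquad\mathcal F_B=\{S(x):x\in V_B\}.$$
By Result 1(i), $\log|\mathcal F_B|=O(J^2\log N)$. Call the two partitions together with the families $(\mathcal F_B)$ the *type*. We claim that there are $\exp(O(J^3s\log N))$ types of cost $s\ge1$. Cost zero is trivial, since then no block is active.

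There are at most $N^{2s}$ pairs of partitions of cost $s$. Fix one. Describe the subspaces by feature vectors $\phi_a,\phi'_j\in\mathbb R^J$ for rows and columns, giving singletons the first basis vector. Then
$$V_B=\big\{(\langle\phi_a\otimes\phi'_j,\beta\rangle)_{(a,j)\in B}:\beta\in\mathbb R^{J^2}\big\}.$$
Let $\Phi$ have the rows $(\phi_a\otimes\phi_j',\,-Z_{a,j}\pm t)$ for all $(a,j)$, and the last row $(0,\dots,0,1)$. The sign vectors of its image with positive last entry determine every $\mathcal F_B$. By Result 1(ii), so do the signs of its minors.

There are at most $(2N^2)^{J^2+1}$ minors. Each is a polynomial of degree at most $2J^2+2$ in the $sJ+1$ free variables $(\phi,\phi',t)$. Result 1(i) proves the claim.

*Concentration.* Fix a type. Call $S\in\mathcal F_B$ *small* if $|S|\le|B|/8$, and *large* otherwise. Let $S_B^*$ be the intersection of the small sets, taken empty if there are none. Let $\mathcal S_B$ consist of $S_B^*$ and the large sets, and put
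$$Y_B=\max_{S\in\mathcal S_B}\big(p|S|/2-|S\cap\Omega|\big).$$
By (1), $\mathbb Ee^{Y_B}\le1+|\mathcal F_B|e^{-pb/64}\le1+N^{-2}$. The $Y_B$ are independent, so
$$\mathbb P\Big(\sum_BY_B>\frac{spb}{16}\Big)\le e^{1-spb/16}.$$
Since $pb=C_0J^3\log N$, a union bound gives $\sum_BY_B\le spb/16$ for all $s$ and all types, with the stated probability.

*Conclusion.* It now suffices to find, for each active block, a set $S\in\mathcal S_B$ with
$$\{e\in B:|Z_e-G_e|>3J^2t\}\subset S\subset S(G_B).$$
If $S(G_B)$ is large, take $S=S(G_B)$. Otherwise take $S=S_B^*$, for which the second inclusion is clear.

For the first inclusion, let $S(x)$ be any small set. Then $|G_e-x_e|\le2t$ outside at most $|B|/4$ entries, so flatness gives $\|G_B-x\|_\infty\le2J^2t$. Hence $|Z_e-G_e|>3J^2t$ implies $e\in S(x)$. This holds for every small set, so $e\in S_B^*$. ∎

## S.2 Proof of Theorem 1

Given a row pool $(R,V)$, call $Q\subset R$ *norming* if $\|x\|_\infty\le J\max_{a\in Q}|x_a|$ for all $x\in V$. By flatness, any $Q$ that omits at most half of $R$ is norming. For a target row $i$, write $D_w=Z_i-\sum_aw_aZ_a$.

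**Lemma 1.** (i) If $i$ lies in a row pool with error $\rho$ and $Q$ is norming, then some admissible $w$ supported on $Q$ has $\|D_w\|_\infty\le2J\rho$.

(ii) For every admissible $w$, column $j$ and $k'\ge1$, we have $|D_w(j)|\le J|D_w|_{k'/2}+4J^2c_j(k')$.

*Proof.* (i) By the Hahn–Banach theorem there is a $w$ on $Q$ with $\|w\|_1\le J$ and $x_i=\sum_aw_ax_a$ for all $x\in V$. These are at most $J$ linear constraints, so a basic solution of least $\ell_1$ norm has at most $J$ nonzero entries. Every column is within $\rho$ of $V$, which gives $\|D_w\|_\infty\le(1+J)\rho$.

(ii) On the optimal column pool of $j$, the vector $D_w$ is within $2Jc_j$ of some $x$ in that pool's subspace. Flatness gives $\|x\|_\infty\le J(|D_w|_{k'/2}+2Jc_j)$. Finally, $|D_w(j)|\le\|x\|_\infty+2Jc_j$. ∎

Assume $k\le\mu$, since otherwise there is nothing to prove. Fix an optimal pool for each row. We work on three events, each of probability at least $1-N^{-J}/3$.

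- $\mathcal E_1$: the event of Proposition 1.
- $\mathcal E_2$: in each fixed pool and each column, the observed rows are norming.
- $\mathcal E_3$: for each $i$ with $|\mathcal L_i|\le n^2$, every set $S=\{(i,j):|Z_{i,j}-y(j)|>t\}$, with $t\ge0$ and $y$ an admissible combination from $\mathcal L_i$, satisfies
$$p|S|/2-pb\le|S\cap\Omega|\le2\gamma p|S|+pb.\tag{2}$$

For $\mathcal E_2$, it suffices that the observed rows meet every set $\{a:|x_a|\ge t\}$, $x\in V$, of size above $|R|/2$. By Result 1(i) there are $\exp(O(J\log N))$ such sets, and each is missed with probability at most $e^{-pk/2}$.

For $\mathcal E_3$, note that $\mathcal L_i$ is independent of the sampling in row $i$. Given $\mathcal L_i$, there are again $\exp(O(J\log N))$ sets. Apply (1) and a union bound.

*Pool.* Apply Proposition 1 to the tiling whose only non-singleton group is $R$, with $t=t_R$. At most $|R|b/8$ entries of $G^R$ have error above $3J^2t_R$. So all but at most $|R|/8$ rows $a\in R$ are *accurate*, meaning that
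$$|G_a^R-Z_a|_b\le3J^2t_R .$$

*Prune.* Whenever $G^R$ is appended, some $a\in R$ is both accurate and uncovered. If $a$ had been accurate in an earlier appended set $R'$, then $|G_a^R-G_a^{R'}|_{2b}\le6J^2t_R$, and $a$ would be covered. So each append uses a new index $a$. There are thus at most $n$ appends, and $|\mathcal L_i|\le n^2$.

After $R$ has been visited, all but at most $|R|/4$ of its rows are both accurate and covered. Each such row $a$ satisfies
$$|Z_a-y^{(a)}|_{3b}\le9J^2t_R\qquad\text{for some }y^{(a)}\in\mathcal L_i.\tag{3}$$

*Fill.* At most $7J^2pb$ observed entries of row $i$ differ from $y_i$ by more than $t_i$. The left side of (2) therefore gives
$$|Z_i-y_i|_{16J^2b}\le t_i\qquad\text{for every }i.\tag{4}$$

Next let $(R,V)$ be a pool with $|R|\ge k$, let $\rho$ be its error plus $e^{-N}$, and let $i$ be any of its rows. The restriction of $V$ to $R\setminus\{i\}$ is $(J,1/4)$-flat, so $t_{R\setminus\{i\}}\le\rho$. The rows satisfying (3) for this set omit at most $|R|/4+1\le|R|/2$ rows of $R$, so they are norming.

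Take $w$ from Lemma 1(i) and put $y=\sum_aw_ay^{(a)}$. Then
$$|Z_i-y|_{3Jb}\le2J\rho+9J^3\rho\le11J^3\rho .$$
By the right side of (2), at most $6\gamma Jpb+pb\le7J^2pb$ of the entries with larger error are observed. Hence
$$t_i\le11J^3\rho\qquad\text{for every }i\in R.\tag{5}$$

*Match.* Fix $(i,j)$, and take the optimal pool of $i$, so that $\rho=r_i(k)+e^{-N}$. Since $(J+1)\,16J^2b\le k/4$, (4) shows that every admissible $w$ satisfies
$$\Big|D_w-\Big(y_i-\sum_aw_ay_a\Big)\Big|_{k/4}\le t_i+\sum_a|w_a|t_a.\tag{6}$$
By $\mathcal E_2$ and Lemma 1(i), some admissible $w$, supported on pool rows observed in column $j$, has $\|D_w\|_\infty\le2J\rho$. Using (6) for $\widehat w$ and for $w$, and then (5), we get
$$|D_{\widehat w}|_{k/2}\le\Delta(\widehat w)+t_i\le\Delta(w)+t_i\le2J\rho+2t_i+2\sum_a|w_a|t_a\le46J^4\rho .$$
Since $Z_{i,j}-\widetilde\theta_{i,j}=D_{\widehat w}(j)$, Lemma 1(ii) completes the proof. ∎

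## S.3 Proof of Corollary 1

**Lemma 2.** There are $J_0,c>0$, depending only on $\lceil\lambda\rceil$ and $d$, with the following property. For $J\ge J_0$, any $n'\le N$ independent uniform points are regular with probability at least $1-N^{-cJ}$.

*Proof.* There are at most $2n'$ relevant cubes. By Chernoff's bound, each contains at least half its expected number of points, except with probability $N^{-J/8}$.

By the Remez inequality [BG73], there is a $J_0$ such that every polynomial $P$ of degree less than $\lambda$ satisfies $|P|\ge\sup_Q|P|/J_0$ on at least $3/4$ of any cube $Q$. The sets $\{|P|\ge t\}$ form a VC class. So, given $n_Q$ uniform points in $Q$, all their empirical frequencies are accurate to within $1/5$, except with probability $Ce^{-cn_Q}$. Enlarge $J_0$ beyond the dimension of the polynomial space and take a union bound. ∎

*Upper bound.* Let $h$ be the least dyadic number with $nh^{d_1}\ge2k$. By Lemma 2 and Taylor's theorem, the rows in each dyadic cube of side $h$ form a pool of size at least $k$ with error at most $Ch^\lambda+\|\epsilon\|_\infty$. Thus
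$$r_i(k)\le C(k/n)^{\lambda/d_1}+\|\epsilon\|_\infty,\tag{7}$$
and likewise for $c_j(k)$. Now apply Theorem 1.

*Lower bound.* Let $\varphi$ be a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on the concentric cube of half the side. We call that smaller cube the *core*. For a small constant $c_0$ and any $h\le1$, the function
$$f(u,v)=c_0h^\lambda\,(2u^{(1)}-1)\,\varphi(v/h)\tag{8}$$
lies in $\mathcal H(\lambda,L)$, where $u^{(1)}$ is the first coordinate of $u$.

Take $h^{d_2}=\log n/(8mp)$. With probability tending to one, at most $\log n/(4p)$ columns have $v_j\in[0,h]^{d_2}$, and one of them lies in the core. Each row independently misses all these columns with probability at least $n^{-1/2}$. So, with probability tending to one, some row with $|2u_i^{(1)}-1|\ge1/2$ misses them all.

The sign of that row is uniform and independent of the data. Any estimator therefore errs by at least $c_0h^\lambda/2$ with conditional probability at least $1/2$. Exchanging rows and columns gives the other term. ∎

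## S.4 Proof of Theorem 2(a)

Here $J=\lceil\log N\rceil$. Each event below fails with probability at most $N^{-A}$ for any fixed $A$, with constants depending on $A$. This suffices for a bound in expectation, because the output is bounded by $J$ and $\mathcal R_\sigma\ge N^{-4\lambda}$.

We may assume that the true parameters lie on the grid. Indeed, round $L$ up and $\lambda$ down. For large $N$ this preserves $\lceil\lambda\rceil$ and enlarges the class. It changes $\mathcal R_\sigma$ by a bounded factor, since exponents move by $O(1/\log N)$ and the noise term of $\psi$ matters only when $\sigma\ge N^{-C}$.

For a set $S$ of entries, define
$$Q_S(G)=\|G-\Theta\|_S^2+\mu\|G-\Theta\|_\infty^2 .$$

**Lemma 3.** Fix $\Theta$. Under Assumption 1, with probability at least $1-N^{-J}$, every $G\in\mathcal M$ satisfies
$$p\|G-\Theta\|_F^2\lessapprox Q_\Omega(G)+nmp\,\mathcal R_0 .$$

*Proof.* Let $h_1,h_2,h_0$ be the least dyadic numbers with
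$$nh_1^{d_1}\ge2b,\qquad mh_2^{d_2}\ge2b,\qquad nmh_0^{d_1+d_2}\ge4bJ\log N .$$
Use the regular factors of $G$ to group rows and columns by dyadic cubes, and give each group its polynomial subspace. This yields up to three tilings, in each of which all blocks are active.

1. Rows are grouped at side $h_1$ and columns are singletons. The cost is $n$.
2. Columns are grouped at side $h_2$ and rows are singletons. The cost is $m$.
3. If $h_0<\min(h_1,h_2)$, both are grouped at side $h_0$. The cost is $n+m$.

In the third case, $nh_0^{d_1}<2b$ forces $mh_0^{d_2}\ge J\log N$, and symmetrically. So regularity applies, and each block has at least $nmh_0^{d_1+d_2}/4\ge b$ entries. The tensor product of two $(J,1/2)$-flat spaces is $(J^2,1/4)$-flat. To see this, apply flatness down a column containing the largest entry, and then along each row that is large in that column.

By Taylor's theorem, for the tiling at side $h_l$, the matrix $G$ is within $\tau_l=Ch_l^\lambda$ of a matrix that lies in the block subspaces. Put $\tau=\min_l\tau_l$ and $g=G-\Theta$. For $t\ge\tau$, apply Proposition 1 with $Z=\Theta$, at level $2t$, to the cheapest of these tilings with $\tau_l\le t$. This gives
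$$\#\{e:|g_e|>7J^2t\}\le\frac2p\#\{e\in\Omega:|g_e|>t\}+b\big(\mu+n\,\mathbb I[t<\tau_2]+m\,\mathbb I[t<\tau_1]\big).$$
For $t<\tau$, bound the left side by $nm$. Integrating against $2t\,dt$ over $[0,\|g\|_\infty]$ yields
$$\frac{\|g\|_F^2}{49J^4}\le nm\tau^2+\frac2p\|g\|_\Omega^2+b\big(\mu\|g\|_\infty^2+n\tau_2^2+m\tau_1^2\big).$$
Multiply by $p$ and use $pb\lessapprox1$. ∎

**Lemma 4.** Condition on $\Theta$, on $S\subset\Omega$ and on a finite set $\mathcal G$ of matrices, and suppose the noise on $S$ still satisfies Assumption 3. Let $T=\|\widetilde\Theta-\Theta\|_\infty$. With probability at least $1-N^{-A}$, the minimizer $\widehat G$ of $\mathrm{Crit}_S$ over $\mathcal G$ satisfies
$$Q_S(\widehat G)\le C\Big\{\min_{G\in\mathcal G}Q_S(G)+\mu T^2+\sigma^2\log(N|\mathcal G|)\Big\}.$$

*Proof.* Write $g=G-\Theta$. By the sub-Gaussian tail bound and a union bound, every $G\in\mathcal G$ has
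$$2\Big|\sum_{e\in S}\epsilon_eg_e\Big|\le\tfrac12\|g\|_S^2+C\sigma^2\log(N|\mathcal G|).$$
Also $\frac12\|g\|_\infty^2-T^2\le\|G-\widetilde\Theta\|_\infty^2\le2\|g\|_\infty^2+2T^2$, however $\widetilde\Theta$ depends on the noise. Thus $\mathrm{Crit}_S(G)-\|\epsilon\|_S^2$ lies between $Q_S(G)/2$ and $2Q_S(G)$, up to the stated additive terms. ∎

Fix a fold $\Lambda$. The training set $\Omega\setminus\Lambda$ satisfies Assumption 1 with $p/2$ in place of $p$.

*The anchor.* Theorem 1, (7) and $\|\epsilon\|_\infty\le C\sigma\sqrt{\log N}$ give
$$T\lessapprox(np)^{-\lambda/d_1}+(mp)^{-\lambda/d_2}+\sigma .$$
Hence $\mu T^2\lessapprox nmp\,\mathcal R_\sigma$.

*Training.* Let $(\nu,d)$ range over $(nmp,d_1+d_2)$, $(np,d_1)$ and $(mp,d_2)$, and put
$$h_*=\min_{(\nu,d)}\max\big\{\nu^{-1/d},(\sigma^2/\nu)^{1/(2\lambda+d)}\big\}\in[N^{-2},1].\tag{9}$$
The first term of $\mathcal R_\sigma$ is of order $h_*^{2\lambda}$. Take $\pi$ with the true parameters and $\eta\asymp h_*^\lambda$.

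In dimension $d$, the class $\mathcal H(\lambda,L)$ has sup-norm entropy $O(\eta^{-d/\lambda})$ at scale $\eta$ [KT59]. Round the latent factors to a grid of mesh $N^{-C}$. Then cover either $f$ itself, or the $m$ functions $f(\cdot,v_j)$, or the $n$ functions $f(u_i,\cdot)$. This gives
$$\log|\mathcal N_\pi|\le CN\log N+C\min\big\{h_*^{-d_1-d_2},\,mh_*^{-d_1},\,nh_*^{-d_2}\big\}.$$
The minimum equals $nmp\,\min_{(\nu,d)}(\nu h_*^d)^{-1}$. For the pair attaining (9), we have $\sigma^2/(\nu h_*^d)\le h_*^{2\lambda}$. Therefore $\sigma^2\log(N|\mathcal N_\pi|)\lessapprox nmp\,\mathcal R_\sigma$.

By Lemma 2, $\Theta\in\mathcal M$. Since $|\Omega|\le3\gamma nmp$, some point of $\mathcal N_\pi$ has $Q_{\Omega\setminus\Lambda}\le Cnmp\,\eta^2$. Lemmas 4 and 3 now give
$$p\|G_\pi-\Theta\|_F^2+\mu\|G_\pi-\Theta\|_\infty^2\lessapprox nmp\,\mathcal R_\sigma.\tag{10}$$

*Validation.* Condition on $\Lambda$, the latent factors and the training data. There are at most $N^2$ candidates. By Chernoff's bound, the error $g$ of each satisfies
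$$\tfrac p2\|g\|_\Lambda^2-C\|g\|_\infty^2\log N\le\|g\|_{\Omega\cap\Lambda}^2\le2\gamma p\|g\|_\Lambda^2+C\|g\|_\infty^2\log N .$$
Recall that $\mu\ge\log N$. Lemma 4 and (10) then show that the selected matrix $\widehat G$ satisfies
$$p\|\widehat G-\Theta\|_\Lambda^2\le CQ_{\Omega\cap\Lambda}(\widehat G)\lessapprox nmp\,\mathcal R_\sigma .$$
Summing over the two folds completes the proof. ∎

## S.5 Proof of Theorem 2(b)

We bound the Bayes risk of entry $(1,1)$ under three priors. By symmetry, the same bounds hold for every entry.

In each prior a uniform sign $\omega$ flips $\theta_{1,1}$. Reveal everything except $\omega$ and the noise. Suppose that flipping $\omega$ changes the vector of observed means by at most $C\sigma$ in Euclidean norm. Then the two laws of the data have bounded Kullback–Leibler divergence, and they coincide if $\sigma=0$. By Le Cam's two-point bound, the conditional risk is at least $c\,\theta_{1,1}^2$.

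*The first term.* Take $h\in[c_1h_*/2,c_1h_*]$ with $1/h$ an integer, where $c_1$ is a small constant. On each cube of side $h$ in $[0,1]^{d_1+d_2}$, place a bump $\pm c_0h^\lambda\varphi(\cdot/h)$ with an independent uniform sign. With probability at least $c$, entry $(1,1)$ is unobserved and lies in the core of its cube.

Given this event, (9) shows that the expected number of observed entries in that cube is at most
$$nph^{d_1}+mph^{d_2}+nmph^{d_1+d_2}\le3c_1\max(1,\sigma^2h^{-2\lambda}).$$
By Markov's inequality, with probability at least $1/2$ this number is either zero or below $\sigma^2h^{-2\lambda}$. So the risk is at least $ch_*^{2\lambda}$.

*The term $(mp)^{-1-2\lambda/d_2}$.* Use (8) with $h^{d_2}=1/(2mp)$, and let $\omega$ be the sign of $2u_1^{(1)}-1$. With probability at least $ch^{d_2}$, three things hold together: $v_1$ lies in the core, $|2u_1^{(1)}-1|\ge1/2$, and row 1 has no observation with $v_j\in[0,h]^{d_2}$. So the risk is at least $ch^{2\lambda+d_2}$.

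*The term $\sigma^2/(mp)$.* Use $f=c_0\sigma(mp)^{-1/2}(2u^{(1)}-1)$ with the same $\omega$. With probability at least $1/4$, row 1 has at most $2mp$ observations and $|2u_1^{(1)}-1|\ge1/2$. So the risk is at least $c\sigma^2/(mp)$.

Exchanging rows and columns gives the remaining terms. ∎

## S.6 Proof of Theorem 3

**(a)** For fixed $(i,Q)$, the columns are jointly observed independently, each with probability at least $p^{J+1}$. Over all $i,Q,w,t$, there are $\exp(O(J\log N))$ sets $\{j':|D_w(j')|>t\}$. A set of size above $k/(2p^J)$ contains no jointly observed column with probability at most $e^{-pk/2}$. By a union bound, the objective of every pair $(Q,w)$ is at least $|D_w|_{k/(2p^J)}$.

By $\mathcal E_2$ and Lemma 1(i), the least objective is at most $2Jr_i(k)$. Lemma 1(ii) gives the error bound, and the argument for (7) gives the rate.

**(b)** The sets $\Omega_1$ and $\Omega_2$ are independent MCAR samples at rate $q\ge p/2$. All events below fail with probability $O(N^{-2})$, which suffices because the output is bounded. In particular, we may assume $\|\epsilon\|_\infty\le t_0/100$ and $\|\epsilon\|_{\rm op}\le C\sigma\sqrt N$. Condition on $Z$.

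*One scale.* Partition $[0,1]^{d_1}$ into $K_t\le C(1+t^{-d_1/\lambda})$ cubes on which each $f_j$ varies by at most $t/25$. Then $\cos(Z/t)$ is within $1/20$ of a matrix with at most $K_t$ distinct rows and entries in $[-1,1]$. That matrix has max-norm at most $\sqrt{K_t}$, so $U$ does too.

The max-norm ball of radius $\sqrt{K_t}$ has a sup-norm $1/40$-net of log-cardinality $O(NK_t\log^2N)$. To construct it, project the factors to dimension $O(K_t\log N)$ by the Johnson–Lindenstrauss lemma and round their coordinates.

Let $U'$ be a net point within $1/40$ of $U$. The set $\{e:|U'_e-\cos(Z_e/t)|>3/40\}$ misses $\Omega_1$. By a union bound over the net, it has $O(NK_t\log^2N/p)$ elements. It contains every entry at which $U$ errs by more than $1/10$. The same argument applies to $V$.

Say that scale $t$ *fails* at $e$ if $U_e$ or $V_e$ errs by more than $1/10$. We have shown that the fraction of such entries is $\lessapprox\min\{1,K_t/(\mu p)\}$.

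*Decoding.* Suppose that $|M_e-Z_e|\le t$ before scale $t$, which is true at the first scale. If the scale does not fail at $e$, the fitted argument is within $1/4$ of $Z_e/t$ modulo $2\pi$. The update then gives $|M_e-Z_e|\le t/4$, so the hypothesis holds at the next scale.

In all cases, an update moves $M_e$ by at most $\pi t$. The final error is therefore at most $t_0/4$ if no scale fails, and at most $8t$ if $t$ is the coarsest failing scale.

We can write $\mathbb E[Y\mid Z,\Omega_1]=Z+E$, where $|E_e|\le|M_e-Z_e|\,\mathbb I[|M_e-Z_e|>t_0]$. Summing over the $O(\log N)$ scales,
$$\frac{\|E\|_F^2}{nm}\lessapprox\sum_tt^2\min\Big\{1,\frac{K_t}{\mu p}\Big\}\lessapprox(\mu p)^{-2\lambda/d_1}+\frac1{\mu p}.$$

*Denoising.* Given $Z$ and $\Omega_1$, the entries of $Y-Z-E$ are independent and centered. They are bounded by $t_0/q$ and have variance at most $t_0^2/q$. The matrix Bernstein inequality and the bound on $\|\epsilon\|_{\rm op}$ give $\|Y-\Theta-E\|_{\rm op}\le\vartheta$ for large $N$.

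Under this condition, the soft-thresholded matrix $\widehat Y$ satisfies [KLT11, Thm. 1]
$$\|\widehat Y-\Theta-E\|_F^2\le\|G-\Theta-E\|_F^2+6\vartheta^2\operatorname{rank}(G)\qquad\text{for all }G.$$
Take $G$ to be the approximation of $\Theta$ that is constant in $u$ on cubes of side $h$. Its rank is $O(h^{-d_1})$ and its error is $O(h^\lambda)$. Hence
$$\mathrm{MSE}\lessapprox\frac{\|E\|_F^2}{nm}+\min_{h\le1}\Big\{h^{2\lambda}+\frac{t_0^2}{\mu p\,h^{d_1}}\Big\}\lessapprox\psi(\mu p,d_1)+\frac1{\mu p},$$
where we used $1/N\le(\mu p)^{-\lambda/d_1}$.

*Lower bound.* Repeat the first construction of S.5 with an independent sign for each pair of a row cube and a column. Only the count $nph^{d_1}$ remains, which gives $c\,\psi(np,d_1)$.

For the second term, set $f_j(u)=c_0(2u^{(1)}-1)$ on $\lfloor1/(2p)\rfloor$ columns and $f_j=0$ on the others. Each row misses all these columns with probability at least $1/2$, and its sign is then independent of the data. This gives $c/(mp)$. ∎
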